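# Mitigating Covariate Shift in Polynomial Time Takes Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline transition data can remove the quadratic horizon dependence of behavior cloning (BC). The MILO algorithm of Chang et al. achieves this by solving a min-max problem over stationary policies in a finite-horizon MDP. We ask whether any polynomial-time learner can reach the same guarantee, and show that it cannot, even in a tabular MDP with two actions, known dynamics and a known cost. With $S$ states, horizon $H$ and $n_e$ expert state-action pairs, every efficient learner whose output policy has $k$ memory states suffers regret
$$\Omega\big(H\min\{k^{-1/2},\,HS^{1-\eta}/n_e\}\big)$$
for all fixed $k\ge1$ and $\eta>0$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. For stationary policies ($k=1$), this is the rate of BC up to $S^\eta$. The dependence on memory is tight: a linear program returns a policy with $k$ memory states that meets MILO's bound under partial coverage, up to an additive $O(H/\sqrt k)$. Thus $\Theta(\varepsilon^{-2})$ memory states are necessary and sufficient for an efficient learner to reach regret $\varepsilon H$ without paying for covariate shift.

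## 1 Introduction

*Covariate shift* makes errors compound in imitation learning (IL): after one mistake, the learner may visit states where it has never seen the expert act [1]. Given $n_e$ independent state-action pairs from a deterministic expert, BC in a tabular MDP loses up to order $H^2S/n_e$.

Chang et al. [2] proposed a remedy that needs no interaction. MILO fits a model to offline data covering the expert, and then matches the expert's state-action distribution inside that model under a pessimistic penalty. With enough offline data, its regret is $O(H\sqrt{\log|\mathcal F|/n_e})$ for a cost class $\mathcal F$. The matching step uses no further samples. The analysis assumes that it is solved exactly, and the implementation uses policy gradients.

In a tabular MDP this step looks harmless. It is a linear program if costs are discounted [3], or if the policy may read the time step. MILO's setting has neither property: the horizon is finite, and policies depend on the state alone. This leads to our question.

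> *Can a polynomial-time learner obtain MILO's guarantee with a stationary policy? If not, how much memory must its policy have?*

Hardness of planning would not settle this. An imitator is shown samples of a solution, and with enough samples BC recovers that solution. The issue is how many samples an efficient learner needs.

Our contributions are the following.

1. **A computational gap in tabular IL.** Among efficient learners with stationary output, BC is optimal up to a factor $S^\eta$, even against learners that know the dynamics and the cost (Theorem 2).
2. **The memory needed to close it.** With $k$ memory states, the price of efficiency is $\Theta(H/\sqrt k)$ until there are nearly enough samples for BC (Theorem 1 and Corollary 3).
3. **Two tools.** We prove a tight memory lower bound for adding independent random numbers (Theorem 4). We also build an MDP in which only the expert can read the elapsed time from the state, while its demonstrations reveal almost nothing about how it does so (Proposition 5).

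The table gives the number of expert pairs for regret $\varepsilon H$, with a deterministic expert, two actions, known dynamics and an unknown cost. The lower bound is for fixed small $\varepsilon$ and assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

| Learner | Output policy | Expert pairs |
|---|---|---|
| MILO, unlimited time | stationary | $O(S/\varepsilon^2)$ |
| BC | stationary | $O(HS/\varepsilon)$ |
| Any efficient learner | $k<\kappa^2/\varepsilon^2$ memory states, $\kappa$ universal | $\Omega(HS^{1-\eta}/\varepsilon)$ |
| Algorithm 1, efficient | $O(1/\varepsilon^2)$ memory states | $O(S/\varepsilon^2)$ |

### 1.1 Related work

**Imitation learning.** The statistical limits of tabular IL, and the benefit of known dynamics, are studied in [4, 5] with time-dependent policies. Foster et al. [6] give horizon-free bounds for BC from whole trajectories. For independent state-action pairs, the data model of [2], Moulin et al. [7] give an efficient method for discounted problems with linear value functions. None of these results constrains efficient learners with stationary output at a finite horizon.

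**Computational barriers.** Computational-statistical gaps are known for RL with linear value functions [8] and for misspecified BC [9]. Our instances are tabular and realizable. Trade-offs between samples and computation go back to [10]. Finite-horizon policy existence problems are classified in [11]. A stationary policy can be viewed as a memoryless policy in a partially observed problem whose hidden variable is time, and general partially observed problems are hard to approximate [12]. To our knowledge, no earlier hardness result here tolerates both samples from the optimal solution and extra memory in the output.

**Ideas we use.** Replacing a deadline by a sum of geometric times is Carr's randomization [13]. Allowing a pessimistic model to halt comes from [14]. Theorem 4 is related to lower bounds for approximate counting [15] and the coin problem [16], which bound the number of *bits* up to a constant factor. We need the number of *states* up to a constant factor, under a product distribution. Our hard MDP is modeled on witness encryption [17] and uses the leftover hash argument [18]. The final step of our reduction is a covering argument in the style of Ko [19].

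## 2 Setting

We use the model of [2]. An MDP has $S$ states, $A$ actions, a time-homogeneous kernel $P$, a known initial distribution $d_0$, a horizon $H$ and a cost $c(s,a)\in[0,1]$. For a policy $\pi$, let $d^\pi$ be its state-action distribution under $P$, averaged over the steps $1,\dots,H$. Write $V^\pi_f=H\,\mathbb E_{d^\pi}f$ and $V^\pi=V^\pi_c$.

The expert $\pi_e$ is stationary. The dataset $\mathcal D_e$ contains $n_e$ independent pairs from $d^{\pi_e}$, without time stamps. The regret of $\pi$ is $V^\pi-V^{\pi_e}$.

**Cost class and model.** The class $\mathcal F$ is either an explicit finite list of $[0,1]$-valued costs or the set of all such costs. Offline data enters through a calibrated model, as in [2].

**Assumption 1.** $c\in\mathcal F$, and the learner has a kernel $\hat P$ and a function $\sigma$ such that $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\sigma(s,a)\le2$ for all $(s,a)$.

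Known dynamics is the case $\sigma=0$. Define
$$\mathrm{Err}_o=8H^2\,\mathbb E_{d^{\pi_e}}[\min(\sigma,1)],\qquad \mathrm{Err}_e=2H\max_{f\in\mathcal F}\big|\mathbb E_{\mathcal D_e}f-\mathbb E_{d^{\pi_e}}f\big|.$$
These are the two terms of MILO's bound.

- For finite $\mathcal F$, with probability $1-\delta$, $\mathrm{Err}_e\le2H\sqrt{\log(2|\mathcal F|/\delta)/(2n_e)}$.
- For the class of all costs, $\mathbb E\,\mathrm{Err}_e\le H\sqrt{SA/n_e}$.
- With $n_o$ offline transitions from a distribution $\rho\ge d^{\pi_e}/C$, a count-based model gives $\mathrm{Err}_o=\tilde O(H^2\sqrt{CS^2A/n_o})$ with high probability [2, Theorem 2].

**Policies with memory.** A *$k$-memory policy* holds a memory state $m\in[k]$, initially $1$. At state $s$, it draws its action and its next memory state from a distribution that depends only on $(s,m)$. Stationary policies are the case $k=1$.

A learner is *efficient* if it is a randomized algorithm that outputs such a table of distributions in time polynomial in $H$ and the length of its input. All numbers are rational.

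## 3 Algorithm

A stationary policy can reproduce any expected visit counts up to a geometric deadline. Algorithm 1 uses this fact for a sum of $K$ geometric times, which approximates the true deadline to within $H/\sqrt K$. It has three components.

1. **Random clock.** The memory holds a phase, which advances with probability $K/H$ at each step.
2. **Pessimism.** Each step is charged $H\sigma(s,a)$. The policy may also switch off, and is then charged the maximal cost for its remaining time.
3. **Distribution matching.** The min-max objective is optimized over visit counts.

> **Algorithm 1 (Clocked MILO).** Input: $\mathcal F$, $(\hat P,\sigma)$, $\mathcal D_e$ and $k\ge2$.
>
> 1. Set $K=\min\{k-1,H\}$ and $p=K/H$.
> 2. Consider variables $x(s,i,a)\ge0$ and $y(s,i)\ge0$ for $i\in[K]$. Put $x(\cdot,0,\cdot)=0$ and $\bar x(s,a)=\frac1H\sum_ix(s,i,a)$. Minimize
> $$J(x)=\max_{f\in\mathcal F}\{\langle\bar x,f\rangle-\mathbb E_{\mathcal D_e}f\}+1-\langle\bar x,\mathbf 1\rangle+H\langle\bar x,\sigma\rangle$$
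> subject to, for all $(s,i)$,
> $$y(s,i)+\sum_ax(s,i,a)=d_0(s)\mathbf 1\{i=1\}+\sum_{s',a'}\hat P(s|s',a')\big[(1-p)x(s',i,a')+p\,x(s',i-1,a')\big].\tag{1}$$
> 3. Return the policy $\pi_x$ with memory states $1,\dots,K$ and *off*. At $(s,i)$ it plays $a$ with weight $x(s,i,a)$, or switches off with weight $y(s,i)$. If all weights vanish, it switches off. After playing, it advances the phase with probability $p$, where phase $K$ advances to *off*. Once off, it plays a fixed action.

Step 2 is a linear program of polynomial size. For the class of all costs, the maximum is the sum of the positive parts of $\bar x$ minus the empirical distribution.

### 3.1 Specialization to offline RL

When the cost is known, take $\mathcal F=\{c\}$. The expert data then only adds a constant to $J$ and can be omitted.

## 4 Analysis

**General results.** We first show that Algorithm 1 keeps both terms of MILO's bound. The proof is in Appendix A.

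**Theorem 1 (Upper bound).** *Under Assumption 1, Algorithm 1 is efficient and returns a $k$-memory policy $\hat\pi$ with*
$$V^{\hat\pi}-V^{\pi_e}\le\mathrm{Err}_o+\mathrm{Err}_e+\frac H{\sqrt{k-1}}.$$
*If $\mathcal F=\{c\}$, the term $\mathrm{Err}_e$ can be dropped and $\pi_e$ can be any history-dependent policy.*

Our main result is that the last term cannot be avoided. The proof is in Appendix C.

**Theorem 2 (Lower bound).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and let $\kappa=10^{-10}$. For every $k\ge1$ there is a number $H_k$ with the following property. Fix $\eta\in(0,1)$ and polynomially bounded integer functions $H=H(S)\ge H_k$ and $n_e=n_e(S)\ge1$. Consider any efficient learner that receives $(P,c,d_0,H)$ and $\mathcal D_e$, and returns a $k$-memory policy $\hat\pi$.*

*Then, for infinitely many $S$, there are an MDP with $S$ states and two actions, and a deterministic stationary expert, such that*
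$$\mathbb E\big[V^{\hat\pi}-V^{\pi_e}\big]\ge H\min\Big\{\frac\kappa{\sqrt k},\ \frac{HS^{1-\eta}}{n_e}\Big\}.$$

**Corollary 3 (The efficient rate).** *In the setting of Theorem 2, some efficient learner has expected regret at most $H\min\{\sqrt{2/k},\,HS/n_e\}$ on every instance. With unlimited time and known dynamics, a stationary policy attains regret at most $\mathrm{Err}_e$, even if the cost is only known to lie in $\mathcal F$.*

So an efficient learner can do essentially no better than choosing between BC and Algorithm 1.

**Remark 1 (Offline data and mixtures).** A learner that knows $P$ can generate uniformly distributed offline data, which covers every policy. Theorem 2 therefore applies with any polynomial amount of such data. It also applies to learners that return a mixture of policies, as adversarial IL methods often do, because one may sample a component.

### 4.1 Analysis: adding random delays with little memory

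The hard MDP forces the learner to keep track of a sum of delays. We choose the delays so that accurate tracking requires all scales to be held in memory at once.

Let $Q=8^r$ be the smallest power of $8$ with $Q\ge k$. We arrange *rounds* of levels $0,\dots,r+1$ into nested blocks.

- A level-$0$ block is one round of level $0$.
- For $1\le j\le r$, a level-$j$ block is one round of level $j$ followed by eight level-$(j-1)$ blocks.
- The whole sequence is a level-$(r+1)$ block. It consists of one round of level $r+1$ followed by one level-$r$ block.

There are $n_j=8^{r-j}$ blocks of level $j\le r$, and $n_{r+1}=1$. Let $M$ be the total number of rounds.

Set $b_j=4$ for $j\le r$, and $b_{r+1}=2^r$. If round $i$ has level $j$, it has an independent digit $U_i$, uniform on $\{0,\dots,b_j-1\}$, and a delay $Y_i=4^jU_i$. The total delay satisfies
$$X:=\sum_iY_i\le\sum_{j\le r}3\cdot4^j8^{r-j}+4^{r+1}2^r\le10Q=:T.$$

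A *$k$-state counter* starts from a fixed $W_0$, computes $W_i=\Phi_i(W_{i-1},U_i)\in[k]$, and outputs a guess $g(W_M)$. The maps $\Phi_i$ and $g$ are arbitrary.

**Theorem 4.** *Every $k$-state counter satisfies $\mathbb E|g(W_M)-X|\ge\kappa_0\sqrt Q$, where $\kappa_0=10^{-4}$.*

Since $X\le10Q$, this is a relative error of order $1/\sqrt k$. The proof is in Appendix B.

### 4.2 Analysis: an MDP that hides the time

A Label Cover instance is a bipartite graph with a map $\varphi_{uv}:\Sigma\to\Sigma'$ on each edge $(u,v)$. A labeling gives each left vertex a label $\ell(u)\in\Sigma$ and each right vertex a label $\beta(v)\in\Sigma'$. It satisfies the edge if $\varphi_{uv}(\ell(u))=\beta(v)$. The *value* of the instance is the largest fraction of edges that a labeling can satisfy. We use the following consequence of the PCP and parallel repetition theorems.

**Fact 1 [20, 21].** *For every $\delta_0>0$, there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish value $1$ from value at most $\delta_0$.*

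Fix
$$\delta_0=\Big(\frac{\kappa_0}{2TM}\Big)^2,\qquad\lambda=\frac H{8T},\qquad L=\lceil10^{17}+\ln H\rceil,\qquad p=\frac L\lambda .$$
For $H_k$ large enough, $p\le1$. We use two conventions.

- To *wait $y$ units* is to pass through a chain of $Ly$ states. Each is left with probability $p$ per step, whatever the action. This takes time with mean $\lambda y$ and variance at most $\lambda^2y/L$.
- To *choose* from a finite set is to spell out an element in binary along a tree of states of fixed depth. Unused codes denote a default element.

Given a Label Cover instance $\mathcal I$, the MDP $\mathcal M(\mathcal I)$ runs the $M$ rounds of Section 4.1. Round $i$ produces a *tag* $z_i$. It begins in a start state, and all its states record $i$ and the earlier tags. If the round has level $j$, it proceeds as follows.

1. **Wait.** The MDP draws $U_i$, records it in the state, and waits $Y_i$ units.
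2. **Attempt.** The MDP draws the left endpoint $u$ of a uniformly random edge and records it. The agent chooses $\ell\in\Sigma$. The MDP then draws a uniform edge $(u,v)$ at $u$ and a uniform function $h:\Sigma'\to\{0,\dots,b_j-1\}$.
3. **Test.** If $h(\varphi_{uv}(\ell))=U_i$, the round ends with $z_i=(v,h)$, and the state retains only the tags. Otherwise a fresh attempt begins, with the same $U_i$.

After round $M$, the agent chooses a guess $g\in\{0,\dots,T\}$. The tags are erased, and a fair coin selects one of two *payoff* branches.

- Wait $8T-g$ units at no cost, then enter an absorbing state of cost $1$.
- Wait $T-g$ units at cost $1/2$ per step, then enter an absorbing state of cost $0$.

Payoff states record only the branch and the countdown. All other states have cost $0$. If $\mathcal I$ has description length $N$, the MDP has $O_k(N^{M+1}L)$ states.

Call a state *short* if it belongs neither to a chain in step 1 nor to a payoff branch. An attempt succeeds with probability exactly $1/b_j$, whichever label is chosen. Hence the number $F$ of steps spent in short states has a finite mean $F_k$ that depends only on $k$.

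The payoff rewards guessing $X$. A satisfying labeling reads each digit from its tag, as $U_i=h(\beta(v))$. If the value is small, the tags are almost independent of the digits, and the policy has to count. To state this, put
$$V_0=\frac\lambda4(T-\mathbb EX),\qquad G=\frac{\kappa_0\lambda\sqrt Q}8=\frac{\kappa_0H}{640\sqrt Q}\ge\frac{100\kappa H}{\sqrt k}.$$

**Proposition 5.** *For $H\ge H_k$, the MDP $\mathcal M(\mathcal I)$ has the following properties.*

*(a) Every policy has cost at least $V_0-G/100$.*

*(b) If $\mathcal I$ has value $1$, a satisfying labeling defines a deterministic stationary policy $\pi_e$ of cost at most $V_0+G/100$.*

*(c) If $\mathcal I$ has value at most $\delta_0$, every $k$-memory policy has cost at least $V_0+0.99G$.*

*(d) There is a history-dependent policy $\pi_{\rm sim}$, computable in polynomial time from $\mathcal I$ alone, such that in case (b), $\mathrm{TV}(d^{\pi_e},d^{\pi_{\rm sim}})\le(2F_k+1)/H$.*

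Part (d) is what turns hardness of planning into hardness of imitation: about $H$ expert pairs can be produced without knowing the labeling.

**Remark 2 (Implication for offline RL and planning).** By (b) and (c), it is NP-hard to find a $k$-memory policy within $\kappa H/\sqrt k$ of the best stationary policy, even in a known MDP with $H=H_k$. Theorem 1 matches this up to a universal constant.

## 5 Conclusion

For efficient learners with stationary output, offline data gives essentially no worst-case improvement over BC at a finite horizon. A random clock with $\Theta(\varepsilon^{-2})$ states restores MILO's guarantee at accuracy $\varepsilon H$, and no policy with substantially less memory can do so efficiently.

The lower bound treats $k$ as fixed while $S$ grows, loses a factor $S^\eta$, and has constants that we did not optimize. Its dependence on memory uses the absence of time stamps in the expert data. We leave open the corresponding trade-off for time-stamped pairs.

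## A Proof of Theorem 1

Drive the clock by an infinite sequence of independent Bernoulli$(p)$ variables, with $p=K/H$. Let $Z$ be the time of the $K$-th success. Then $\mathbb EZ=H$ and $\operatorname{Var}Z\le H^2/K$, with $Z=H$ if $K=H$. Consequently
$$2\,\mathbb E(H-Z)_+=\mathbb E|Z-H|\le H/\sqrt{k-1}.\tag{2}$$

Consider any rule for playing and switching off, run in $\hat P$ with no horizon. Let $R\le Z$ be the number of actions it plays before it is off.

**Lemma 6 (Visit counts).** *The expected numbers of plays and of switch-offs of any history-dependent rule satisfy (1). Conversely, every feasible $(x,y)$ gives the expected counts of $\pi_x$.*

*Proof.* The first claim follows by conditioning on the previous step. For the second, the totals $y(s,i)+\sum_ax(s,i,a)$ solve the linear system for the expected visits of $\pi_x$. The powers of its transition matrix on $(s,i)$ tend to zero, because the clock eventually runs out. The solution is therefore unique. ∎

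In particular, $H\langle\bar x,f\rangle=\mathbb E_{\hat P}\sum_{t\le R}f(s_t,a_t)$ and $H\langle\bar x,\mathbf 1\rangle=\mathbb E_{\hat P}R$.

Below we couple a run in $P$ with a run in $\hat P$. They share the clock and the actions while their states agree, and each transition is coupled maximally. The probability that they separate over a range of steps is at most half the expected sum of $\sigma$ over those steps, computed along either run.

**Lemma 7 (Pessimism).** *For feasible $(x,y)$, $\;V^{\pi_x}\le HJ(x)+H\,\mathbb E_{\mathcal D_e}c+\mathbb E(H-Z)_+$.*

*Proof.* The runs separate before the policy is off with probability at most $H\langle\bar x,\sigma\rangle/2$. The true cost is then at most $H$. Otherwise it is at most
$$\sum_{t\le R}c(s_t,a_t)+(H-R)_+\le\sum_{t\le R}c(s_t,a_t)+(Z-R)+(H-Z)_+,$$
evaluated on the model run. The right side is nonnegative, so
$$V^{\pi_x}\le H\big[\langle\bar x,c\rangle+1-\langle\bar x,\mathbf 1\rangle+H\langle\bar x,\sigma\rangle\big]+\mathbb E(H-Z)_+.$$
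The claim follows from $c\in\mathcal F$. ∎

**Lemma 8 (Comparator).** *For every policy $\pi$, there is a feasible $(x,y)$ such that, for all $[0,1]$-valued $f$,*
$$H\big[\langle\bar x,f\rangle+1-\langle\bar x,\mathbf 1\rangle+H\langle\bar x,\sigma\rangle\big]\le V_f^\pi+\mathbb E(H-Z)_++4H^2\,\mathbb E_{d^\pi}\sigma.$$

*Proof.* Follow $\pi$ in the model. Switch off after step $H$, or as soon as the sum of $\sigma$ over past steps reaches $1$. Let $(x,y)$ be the expected counts of this rule, and put $\bar\sigma=H\,\mathbb E_{d^\pi}\sigma$.

Couple the model run with a true run of $\pi$. They separate with probability at most $\bar\sigma/2$. By Markov's inequality, the true run accumulates $\sum_{t\le H}\sigma\ge1$ with probability at most $\bar\sigma$.

If neither event occurs, then $R=\min(Z,H)$. In that case $\sum_{t\le R}f+H-R$ is at most the true $f$-cost plus $(H-Z)_+$. In every case it is at most $H$. Hence
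$$H\big[\langle\bar x,f\rangle+1-\langle\bar x,\mathbf 1\rangle\big]\le V_f^\pi+\mathbb E(H-Z)_++\tfrac32H\bar\sigma.$$

The model run always has $\sum_{t\le R}\sigma\le3$. If the runs do not separate, this sum is also at most the true run's sum. Thus $H\langle\bar x,\sigma\rangle\le\bar\sigma+\frac32\bar\sigma$. Multiply this by $H$ and add it to the previous display. ∎

*Proof of Theorem 1.* Apply Lemma 7 to the minimizer of $J$, and bound the minimum by Lemma 8 with $\pi=\pi_e$. With (2), this gives
$$V^{\hat\pi}-V^{\pi_e}\le H\max_{f\in\mathcal F}\big(\mathbb E_{d^{\pi_e}}f-\mathbb E_{\mathcal D_e}f\big)+H\big(\mathbb E_{\mathcal D_e}c-\mathbb E_{d^{\pi_e}}c\big)+\frac H{\sqrt{k-1}}+4H^2\,\mathbb E_{d^{\pi_e}}\sigma.$$
The first two terms sum to at most $\mathrm{Err}_e$, and they cancel if $\mathcal F=\{c\}$. The last term is at most $\mathrm{Err}_o$, since $\sigma\le2\min(\sigma,1)$. ∎

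*Proof of Corollary 3.* Theorem 1 gives regret $H\sqrt{2/k}$ for $k\ge2$, and this bound is trivial for $k=1$.

BC follows a deterministic expert until it reaches an unseen state. Averaged over the data, this happens with probability at most
$$H\sum_sd^{\pi_e}(s)\big(1-d^{\pi_e}(s)\big)^{n_e}\le HS/n_e.$$
Its expected regret is therefore at most $H^2S/n_e$. The learner runs whichever method has the smaller bound.

With unlimited time, minimize $\max_f(\mathbb E_{d^\pi}f-\mathbb E_{\mathcal D_e}f)$ over stationary $\pi$. Comparing the minimizer with $\pi_e$ bounds its regret by $\mathrm{Err}_e$. ∎

## B Proof of Theorem 4

Write $e=\mathbb E|g(W_M)-X|$. For an interval of rounds $I=\{i',\dots,i\}$, put
$$X_I=\sum_{t\in I}Y_t,\qquad\psi_I=\mathbb E[X_I\mid W_{i'-1},W_i].$$
We first show that an accurate counter reveals the sums over most intervals through its memory at their endpoints.

**Lemma 9.** *For disjoint intervals $I_1,\dots,I_n$, $\;\sum_{q=1}^n\mathbb E|X_{I_q}-\psi_{I_q}|\le2\sqrt{2n}\,e$.*

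*Proof.* Partition the rounds into these intervals and the gaps between them. Let $\mathcal W$ list the memory states at all the cut points, including $W_M$.

Each value of $\mathcal W$ defines a product event over the pieces. Given $\mathcal W$, the pieces are therefore independent, and the law of each depends only on the memory at its two ends.

Draw a second input, conditionally independent of the first given $\mathcal W$ and with the same conditional law. Let $\Delta_I$ be the difference of the two sums over a piece $I$. Both inputs produce the same guess, so $\mathbb E|\sum_I\Delta_I|\le2e$.

Given $\mathcal W$, the $\Delta_I$ are independent and symmetric. By Jensen's inequality, dropping the gaps cannot increase the expected absolute sum. Khintchine's inequality [22] states that $\mathbb E|\sum_q\epsilon_qa_q|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\epsilon_q$. Together with Cauchy–Schwarz, it gives
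$$2e\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_q\Delta_{I_q}^2\Big)^{1/2}\ge\frac1{\sqrt{2n}}\sum_q\mathbb E|\Delta_{I_q}|.$$
Finally, $\mathbb E|\Delta_I|\ge\mathbb E|X_I-\psi_I|$ by Jensen's inequality. ∎

*Proof of Theorem 4.* Suppose $e=\epsilon\sqrt Q$ with $\epsilon<10^{-4}$. We show that a single memory state would then determine too many digits.

**Intervals.** Call a level-$0$ round a *leaf*. For a leaf $i$, let $i_j$ be the first round of the level-$j$ block containing $i$. Thus $i_{r+1}<\dots<i_0=i$. Put
$$I_j(i)=\{i_j,\dots,i\},\qquad E_j(i)=\big|X_{I_j(i)}-\psi_{I_j(i)}\big|.$$

Fix $j$, and group the leaves by their position within their level-$j$ block. Each group has $n_j$ leaves, whose intervals $I_j(i)$ are disjoint. By Lemma 9, a uniformly random leaf $i$, independent of the input, satisfies
$$\mathbb EE_j(i)\le s_j:=2\sqrt2\,e/\sqrt{n_j}.$$
The values of $n_j$ give $s_j/4^j\le2\sqrt2\,\epsilon\,2^{-j/2}$ for all $0\le j\le r+1$.

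**Decoder.** Give a decoder the leaf $i$, the memory state $W_i$, and all digits except $D_j:=U_{i_j}$ for $0\le j\le r+1$. It recovers the missing digits in the order $j=r+1,\dots,0$.

Suppose the digits above level $j$ have been recovered. The decoder then knows the entire input before round $i_j$. It can compute $W_{i_j-1}$, and hence $\psi_{I_j(i)}$. Subtracting the known delays in $I_j(i)$ gives an estimate, with error $E_j(i)$, of
$$4^jD_j+\Lambda_j,\qquad\text{where }\Lambda_j=\sum_{j'<j}4^{j'}D_{j'}\text{ is uniform on }\{0,\dots,4^j-1\}.$$
The decoder adds $1/2$, divides by $4^j$ and rounds down. This returns $D_j$ whenever
$$E_j(i)<\gamma_j:=\min\{\Lambda_j+\tfrac12,\ 4^j-\Lambda_j-\tfrac12\}.$$

**Failure probability.** For every $t>0$, we have $\Pr(\gamma_j\le t)\le4t/4^j$. Markov's inequality then gives
$$\Pr\big(E_j(i)\ge\gamma_j\big)\le\inf_{t>0}\Big(\frac{s_j}t+\frac{4t}{4^j}\Big)=4\sqrt{s_j/4^j}.$$
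Summing over $j$, the decoder fails with probability at most
$$\frac{4(2\sqrt2)^{1/2}}{1-2^{-1/4}}\sqrt\epsilon<43\sqrt\epsilon<\frac12.$$

The missing digits are uniform on a set of size $4^{r+1}2^r=4Q$. They are independent of $i$ and of the other digits. Since $W_i$ takes at most $k$ values, any decoder succeeds with probability at most $k/(4Q)\le1/4$. This is a contradiction. ∎

## C Proof of Theorem 2

We first prove Proposition 5 through three lemmas. Throughout, we let the process continue beyond step $H$, so that the guess $g$ is always defined. Only the first $H$ steps incur cost. Let $t_0$ be the number of steps taken before a payoff branch is entered.

### C.1 Cost of a policy

**Lemma 10.** *For $H\ge H_k$, every policy satisfies $\big|V^\pi-V_0-\frac\lambda4\mathbb E|g-X|\big|\le G/100$.*

*Proof.* Write $t_0=\lambda X+\xi_1+F$, where $\xi_1$ is the deviation of the rounds' waiting time from $\lambda X$. Let $\xi_2$ be the deviation of the payoff waiting time from its conditional mean. Then
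$$\mathbb E\xi_1^2\le\lambda^2T/L,\qquad\mathbb E\xi_2^2\le8\lambda^2T/L.$$

Since $H=8T\lambda$, the two branches cost respectively
$$\big(\lambda(g-X)-\xi_1-\xi_2-F\big)_+\qquad\text{and}\qquad\tfrac12\min\big\{\lambda(T-g)+\xi_2,\ (H-t_0)_+\big\}.$$
These differ from $\lambda(g-X)_+$ and $\lambda(T-g)/2$ by at most $|\xi_1|+|\xi_2|+F$. For the second, we used $H-\lambda X\ge\lambda(T-g)$.

The average of the two ideal costs is $\frac\lambda4(|g-X|+T-X)$. The expected error is at most $4\lambda\sqrt{T/L}+F_k$. The first term is at most $G/200$ because $L\ge10^{17}$. The second is at most $G/200$ once $H_k$ is large enough. ∎

This proves part (a). For part (b), let the expert choose the label $\ell(u)$ in every attempt. Each tag $(v,h)$ then satisfies $h(\beta(v))=U_i$, so the expert can choose $g=X$ as a function of the tags. It plays a fixed action wherever actions have no effect. This policy is deterministic and stationary, and Lemma 10 gives (b).

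### C.2 The tags are useless when the value is small

For a round $i$, let $\mu_i$ be the law of $(v,h)$ when $v$ is the right endpoint of a uniform edge and $h$ is an independent uniform function.

**Lemma 11.** *If $\mathcal I$ has value at most $\delta_0$, every $k$-memory policy has $\mathbb E|g-X|\ge\kappa_0\sqrt Q/2$.*

*Proof.* **One attempt.** Condition on the entire history just before $u$ is drawn, including $U_i$ and the memory. Write $b$ for the number of possible digits in this round. The agent's label is a randomized function of $u$. Let $q_v$ be the conditional law of $\varphi_{uv}(\ell)$ given $v$.

Label each left vertex according to the agent's rule, and each right vertex independently according to $q_v$. The expected fraction of satisfied edges is $\mathbb E_v\|q_v\|_2^2$. This quantity is therefore at most $\delta_0$.

Given that the attempt succeeds, the density of $(v,h)$ with respect to $\mu_i$ is
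$$b\sum_{\beta\in\Sigma'}q_v(\beta)\,\mathbf 1\{h(\beta)=U_i\}.$$
The values $h(\beta)$ are independent. Under $\mu_i$, this density has mean $1$ and variance at most $b\,\mathbb E_v\|q_v\|_2^2\le b\delta_0$. Since $b\le4Q$, the conditional law of the tag is within total variation $\sqrt{Q\delta_0}$ of $\mu_i$.

**One round.** Let $m_i$ be the memory at the end of round $i$. The law of $z_i$ given $(z_{<i},m_{i-1},U_i)$ is a mixture of the laws above. It is therefore also within $\sqrt{Q\delta_0}$ of $\mu_i$.

**Reduction to a counter.** Define an ideal process as follows. The tags $z_i\sim\mu_i$ are independent of each other and of all digits. The memory $m_i$ is drawn from its true conditional law given $(z_{\le i},m_{i-1},U_i)$, arbitrarily where that law is undefined. The guess is drawn from its true law given $(z_{\le M},m_M)$.

Coupling round by round, the ideal and true processes differ with probability at most $M\sqrt{Q\delta_0}$. In the ideal process, fix the tags and the random seeds used for the memory updates and the guess. The digits remain independent and uniform, and the updates form a $k$-state counter. Theorem 4 now gives, for the true process,
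$$\mathbb E|g-X|\ge\kappa_0\sqrt Q-TM\sqrt{Q\delta_0}=\kappa_0\sqrt Q/2.\qquad∎$$

Lemmas 10 and 11 prove part (c).

### C.3 Simulating the demonstrations

Let $\pi_{\rm sim}$ choose the same fixed label in every attempt, remember all digits, and guess $g=X$. Where actions have no effect, it plays the same fixed action as the expert.

**Lemma 12.** *In case (b), $\;H\|d^{\pi_e}-d^{\pi_{\rm sim}}\|_1\le4F_k+2$.*

*Proof.* We compare the expected visit counts during the first $H$ steps for each type of state.

**Short states.** These contribute at most $2F_k$.

**Payoff states.** The joint law of the digits, waiting times and numbers of attempts does not depend on the labels chosen. Both policies guess $g=X$, so $(t_0,g)$ has the same law under both. Payoff states carry no tags, so their counts agree exactly.

**Waiting states in the rounds.** Under either policy, the label depends only on $u$, so the rounds are independent. Averaging over the uniform digit, the tag of a level-$j$ round has law
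$$\Pr\big(z_i=(v,h)\big)=\sum_{U=0}^{b_j-1}\frac1{b_j}\cdot b_j\Pr\big(v,\,h,\ h(\varphi_{uv}(\ell))=U\big)=\mu_i(v,h).$$
A waiting state consists of the round, the earlier tags, the current digit and a countdown. Without the horizon, its expected count is $\prod_{i'<i}\mu_{i'}(z_{i'})/(b_jp)$ under both policies.

The horizon removes total expected count at most $\mathbb E(t_0-H)_+\le F_k+\mathbb E(\tau-H)_+$, where $\tau$ is the rounds' total waiting time. For $t\ge H$ we have $tp\ge8TL$. The Chernoff bound gives
$$\Pr(\tau>t)\le\Pr\big(\mathrm{Bin}(t,p)<TL\big)\le e^{-tp/4}.$$
Therefore $\mathbb E(\tau-H)_+\le(8/p)e^{-2TL}\le8He^{-2L}\le1$. The waiting states contribute at most $2(F_k+1)$. ∎

This proves part (d) and completes Proposition 5.

### C.4 The reduction

*Proof of Theorem 2.* Suppose that an efficient learner has expected regret below the stated bound on all instances, for all sufficiently large $S$. We construct polynomial-size circuits for the problem in Fact 1.

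**Many copies.** Consider Label Cover instances of description length $N$. Choose $S$ to be a sufficiently high fixed power of $N$. Since $H(S)$ is polynomially bounded, every $\mathcal M(\mathcal I)$ then has at most $S^{\eta/2}$ states for large $N$. Put
$$B=\lfloor S^{1-\eta/2}\rfloor-1,\qquad\theta=\min\Big\{1,\ \frac{BH}{10(2F_k+1)n_e}\Big\}.$$

Given $\mathcal I_1,\dots,\mathcal I_B$, take the disjoint union of the MDPs $\mathcal M(\mathcal I_q)$ and one absorbing state of cost $0$. Start in each copy with probability $\theta/B$, and in the absorbing state otherwise. Pad with unreachable states to reach exactly $S$ states.

For large $N$, we have $B\ge10(2F_k+1)\sqrt k\,S^{1-\eta}/\kappa$. Hence
$$H\min\Big\{\frac\kappa{\sqrt k},\frac{HS^{1-\eta}}{n_e}\Big\}\le\theta\,\frac{\kappa H}{\sqrt k}\le\frac{\theta G}{100}.\tag{3}$$

**The learner succeeds on a typical copy.** Fix a satisfying labeling for each instance of value $1$. Let $\nu$ be any distribution on these instances, and draw $\mathcal I_1,\dots,\mathcal I_B$ independently from $\nu$. In each copy, use the expert of Proposition 5(b).

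Let $V_q$ be the cost of the learner's policy when started in copy $q$. The overall regret is $\theta$ times the average regret over the copies. By (3) and part (b), some fixed index $q$ satisfies $\mathbb EV_q\le V_0+2G/100$.

By part (a), $V_q-V_0+G/100$ is nonnegative. Markov's inequality gives
$$\Pr(V_q<V_0+G/2)\ge1-\tfrac3{51}>0.9.$$

**Removing one labeling.** When generating $\mathcal D_e$, replace the expert in copy $q$ by $\pi_{\rm sim}$. By part (d), this changes the law of the data by at most
$$n_e\cdot\frac\theta B\cdot\frac{2F_k+1}H\le0.1$$
in total variation. The data can now be sampled in polynomial time from $\mathcal I_q$ and the other instances with their labelings. Each pair is obtained by running the relevant policy to a uniform time in $[H]$. Using polynomially many random bits adds total variation at most $0.01$.

By averaging, we can fix the other instances, their labelings and all random bits so that $V_q<V_0+G/2$ for a set of $\mathcal I_q$ of $\nu$-probability at least $2/3$.

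Hardwire these choices into a circuit. On input $\mathcal I_q$, the circuit builds the MDP and the data, and runs the learner for its polynomial time bound. It rejects unless the output is a valid $k$-memory policy. It then computes $V_q$ exactly by dynamic programming, and accepts if $V_q$ is below a fixed rational number between $V_0+G/2$ and $V_0+0.9G$.

This circuit has polynomial size and accepts at least $2/3$ of $\nu$. By part (c), it never accepts an instance of value at most $\delta_0$.

**Covering all instances.** Apply this construction repeatedly, each time with $\nu$ uniform on the instances of value $1$ that have not yet been accepted. There are at most $2^N$ instances, so $N+1$ circuits suffice. Their disjunction accepts every instance of value $1$ and rejects every instance of value at most $\delta_0$. By Fact 1, $\mathsf{NP}\subseteq\mathsf{P/poly}$, contrary to the assumption. ∎
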